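# A Sharp Dwell-Time Condition for the Step Sizes of a Splitting Projection Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kutbi, Latif and Qin combined Tseng's splitting step with a Mann step for a non-expansive mapping. They proved weak convergence to a common solution, when one exists, for step sizes bounded away from zero. We study how the step sizes may tend to zero. Suppose that a step size is kept for $\ell$ iterations and then changed by a relative amount $\Delta$ to a new value $\rho$. Under the standard assumptions on the remaining data, weak convergence persists if $\ell$ is always at least a constant multiple of $\Delta\rho^{-4}+\Delta^2\rho^{-6}+\Delta^4\rho^{-8}$. Counterexamples show that this condition is necessary for convergence on all problems when the schedule is regular. This means that the steps are nonincreasing with bounded ratios and that, up to constant factors, $\ell$ does not decrease and $\Delta$ does not increase. In particular, the steps $n^{-p}$, updated every $n^q$ iterations with $0\le q\le1$, guarantee convergence exactly when $p\le\min\{1/4,(2-q)/6,(4-3q)/8\}$.

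**Keywords:** dwell time; forward-backward-forward splitting; maximally monotone operator; non-expansive mapping; weak convergence

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction—Preliminaries

Let $H$ be a real Hilbert space, let $C\subset H$ be non-empty, closed and convex, and let $Proj_C$ be the metric projection onto $C$. Throughout, we fix $d>0$ and weights $\alpha_n\in[a,b]\subset(0,1)$. We write $\lambda_n=1-\alpha_n$ and $\lambda=1-b$. The problems under study satisfy the following assumptions.

- **(H1)** $S:C\to C$ is non-expansive.
- **(H2)** $A:C\to H$ is monotone and $L$-Lipschitz continuous, with $dL<1$.
- **(H3)** $B$ is maximally monotone on $H$, with $Dom(B)\subset C$.
- **(H4)** $\Omega:=Fix(S)\cap(A+B)^{-1}(0)\neq\emptyset$.

Put $J_r=(I+rB)^{-1}$. For $x_0\in C$, step sizes $r_n\in(0,d]$ and errors $e_n\in H$, consider

$$
\begin{cases}
y_n=J_{r_n}(x_n-r_nAx_n-e_n),\\
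x_{n+1}=\alpha_nx_n+(1-\alpha_n)SProj_C(y_n-r_nAy_n+r_nAx_n+e_n).
\end{cases}\tag{1}
$$

Kutbi, Latif and Qin [1, Theorem 1] introduced this variant of Tseng's method [2]. They proved weak convergence to a point of $\Omega$ for summable errors, sequentially weakly continuous $A$, and $0<c\le r_n\le d<1/(\sqrt2L)$. Their proof uses the errors only through $\sum\|e_n\|^2<\infty$.

We ask how far the hypothesis $r_n\ge c>0$ can be weakened. It also occurs in the related theorems of Takahashi and Toyoda [3], Nadezhkina and Takahashi [4], and Tada and Takahashi [5]. For a single resolvent, Brézis and Lions [6] showed that $\sum r_n^2=\infty$ is enough. For splitting methods with general monotone operators and vanishing steps, Passty [7] obtained convergence of averages. Zhang [8] recently derived best-iterate rates for Tseng's method with vanishing steps and Hölder continuous operators, without a mapping $S$. None of these results decides whether the iterates of (1) converge when $r_n\to0$.

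Call $\{r_n\}$ **admissible** if (1) converges weakly to a point of $\Omega$ for every Hilbert space, all data satisfying (H1)–(H4), every $x_0\in C$, and all errors with $\sum\|e_n\|^2<\infty$.

A **schedule** consists of integers $0=N_0<N_1<\cdots$ and values $\rho_k\in(0,d]$. It defines $r_n=\rho_k$ for $N_k\le n<N_{k+1}$. Its stage lengths and relative changes are

$$
\ell_k=N_{k+1}-N_k,\qquad \Delta_k=|1-\rho_{k+1}/\rho_k|.
$$

Every step sequence has such a representation, since one may take $\ell_k=1$. A schedule is **regular** if there is an integer $\Lambda\ge1$ such that

$$
\rho_k/\Lambda\le\rho_{k+1}\le\rho_k,\qquad \ell_i\le\Lambda\ell_k,\qquad \Delta_k\le\Lambda\Delta_i\qquad(0\le i\le k).
$$

Examples are all nonincreasing log-convex step sequences, and geometric step decay with nondecreasing stage lengths.

Set

$$
\mathcal D(\rho,\Delta)=\frac{\Delta}{\rho^4}+\frac{\Delta^2}{\rho^6}+\frac{\Delta^4}{\rho^8}.
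$$

Borrowing a term from switched systems [9], we call

$$
\sup_k\ \mathcal D(\rho_{k+1},\Delta_k)/\ell_k<\infty\tag{D}
$$

the **dwell-time condition**. It holds automatically if $\inf r_n>0$.

We prove that (D) implies admissibility for every schedule (Theorem 1), and that it is necessary for regular schedules (Theorem 2). Necessity is not claimed for irregular schedules. We also show that no lower bound tending to zero can by itself replace $r_n\ge c$ (Theorem 3). The counterexamples have $A=0$ and no errors, and their operator $B$ may be unbounded. Section 3 identifies the optimal rule for changing the step size and computes critical exponents.

Some of our techniques are known. Prescribing an orbit and extending by Kirszbraun's theorem goes back to Genel and Lindenstrauss [10]. Hundal [11] steered an orbit along a curve on the unit sphere, and Bauschke and Tung [12] give a recent related construction. Those examples obstruct strong convergence, whereas ours obstruct weak convergence. The passage from exact to perturbed orbits is the almost-orbit argument surveyed in [13, Section 8].

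We need five lemmas. The first is a form of the inequality behind the hybrid extragradient method of Solodov and Svaiter [14].

**Lemma 1.** *Let $M$ be maximally monotone, let $R_r=(I+rM)^{-1}$, and suppose that $x-z\in rMy$. Then, for every $u\in H$,*

$$
\|z-R_ru\|^2\le\|x-u\|^2+\|z-y\|^2-\|(x-y)-(u-R_ru)\|^2 .
$$

**Proof.** The right side minus the left side equals $2\langle(x-z)-(u-R_ru),\,y-R_ru\rangle\ge0$. $\square$

**Lemma 2** (see [15]). *Let $M$ and $R_r$ be as above, and let $T:H\to H$ be non-expansive.*

1. *$\|R_ru-R_ru'\|^2+\|(I-R_r)u-(I-R_r)u'\|^2\le\|u-u'\|^2$.*
2. *$\|R_{r'}u-R_ru\|\le|1-r'/r|\,\|u-R_ru\|$.*
3. *If $p_n\rightharpoonup p$, $v_n\in Mp_n$, $v_n\to0$ and $p_n-Tp_n\to0$, then $p\in Fix(T)\cap M^{-1}(0)$.*
4. *If $\|u_n-x^*\|$ converges for each $x^*$ in a non-empty set containing all weak cluster points of $\{u_n\}$, then $\{u_n\}$ converges weakly to a point of that set.*

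The next estimate produces the three terms of $\mathcal D$.

**Lemma 3.** *Let $w_j,h_j\ge0$, $0\le j\le\ell$, satisfy $w_{j+1}^2+(h_{j+1}-h_j)^2\le w_j^2$. Put $E=\sum_{j<\ell}(w_j^2+h_j^2)$. Then, for $\Delta\ge0$ and each integer $t\in[1,\ell]$,*

$$
(w_\ell+\Delta h_\ell)^2\le w_0^2+\Big(\frac{2\Delta}{\sqrt{\ell t}}+\frac{\Delta^2t}{\ell}+\frac{8\Delta^2}{\sqrt\ell}\Big)E,
\qquad
(w_\ell+\Delta h_\ell)^2\le\Big(\frac2\ell+\frac{16\Delta^2}{\sqrt\ell}\Big)E .
$$

**Proof.** Since $w_j$ is nonincreasing, $w_j^2\le E/(j+1)$ for $j<\ell$, and $w_\ell^2\le E/\ell$. Some $j\in[\ell-t,\ell-1]$ has $h_j^2\le E/t$. The Cauchy–Schwarz inequality therefore gives

$$
h_\ell\le\sqrt{E/t}+\sqrt{t(w_{\ell-t}^2-w_\ell^2)}.\tag{2}
$$

The particular choice $t=\lceil\sqrt\ell/2\rceil$ satisfies $\sqrt\ell/2\le t\le\sqrt\ell$ and $\ell-t+1\ge\ell/2$. It yields $h_\ell^2\le8E/\sqrt\ell$, and the second assertion follows. For arbitrary $t$, (2) gives

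$$
2\Delta w_\ell h_\ell\le\frac{2\Delta E}{\sqrt{\ell t}}+\frac{\Delta^2tE}{\ell}+w_0^2-w_\ell^2 .
$$

Adding $w_\ell^2+\Delta^2h_\ell^2$ proves the first assertion. $\square$

**Lemma 4** (Kirszbraun–Valentine [16]). *A non-expansive mapping from a subset of a Hilbert space into another Hilbert space has a non-expansive extension to the whole first space.*

The last lemma turns an approximately monotone sequence into an exact orbit.

**Lemma 5.** *Let $B$ be maximally monotone and let $v_n\in B\xi_n$. Put $\dot\xi_n=(\xi_{n+1}-\xi_n)/\lambda_n$ and $g_n=\dot\xi_n+r_nv_n$. Suppose that, for all $n,m$,*

$$
\|\dot\xi_n\|^2+r_n^2\|v_n\|^2\le\eta_n,\qquad
\langle g_n,\xi_n\rangle\le\eta_n,\qquad
\langle g_n-g_m,\xi_n-\xi_m\rangle\le\eta_n+\eta_m .
$$

*Then there is a non-expansive $S:H\to H$ with $S0=0$ such that the sequence*

$$
x_{n+1}=\alpha_nx_n+\lambda_nSJ_{r_n}x_n,\tag{3}
$$

*started at $x_0=\xi_0$, satisfies $\|x_n-\xi_n\|^2\le5\sum_i\eta_i$ for all $n$.*

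**Proof.** Put $\zeta_n=\xi_n-r_nv_n$ and $\zeta_n'=\xi_n+\dot\xi_n$. Expanding the squares gives

$$
\|\zeta_n'-\zeta_m'\|^2\le\|\zeta_n-\zeta_m\|^2+4\eta_n+4\eta_m,\qquad
\|\zeta_n'\|^2\le\|\zeta_n\|^2+4\eta_n .
$$

Let $\{\mathbf e_n\}$ be the standard basis of $\ell^2$. These inequalities say that the assignment $(0,0)\mapsto0$, $(\zeta_n,2\sqrt{\eta_n}\,\mathbf e_n)\mapsto\zeta_n'$ is non-expansive. Extend it to $\hat S:H\oplus\ell^2\to H$ by Lemma 4, and set $Sx=\hat S(x,0)$. By Lemma 1 with $x=y=\xi_n$ and $z=\zeta_n$,

$$
\|SJ_{r_n}x_n-\zeta_n'\|^2\le\|J_{r_n}x_n-\zeta_n\|^2+4\eta_n\le\|x_n-\xi_n\|^2+5\eta_n .
$$

Since $\xi_{n+1}=\alpha_n\xi_n+\lambda_n\zeta_n'$, convexity gives $\|x_{n+1}-\xi_{n+1}\|^2\le\|x_n-\xi_n\|^2+5\eta_n$. $\square$

Iteration (3) is the case $C=H$, $A=0$, $e_n=0$ of (1).

## 2. Main Results

**Theorem 1.** *Assume (H1)–(H4) and $\sum\|e_n\|^2<\infty$. Let $\{r_n\}\subset(0,d]$ be given by a schedule, not necessarily monotone, that satisfies (D). Then the sequence (1) converges weakly to a point of $\Omega$.*

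**Proof.** Put $M=A+B$ and $T=SProj_C$, so that $Fix(T)=Fix(S)$. For each $u\in H$, the mapping $y\mapsto J_d(u-dAy)$ is a strict contraction of $C$. Hence $I+dM$ is onto, and $M$ is maximally monotone by Minty's theorem. Write $R_r=(I+rM)^{-1}$ and fix $x^*\in\Omega$.

*Step 1: exact orbits.* We first show that every sequence

$$
u_{n+1}=\alpha_nu_n+\lambda_nTR_{r_n}u_n,\tag{4}
$$

started at the beginning of any stage, converges weakly to a point of $\Omega$. By Lemma 2(1),

$$
\|u_{n+1}-x^*\|^2\le\|u_n-x^*\|^2-\lambda_n\|u_n-R_{r_n}u_n\|^2-\alpha_n\lambda_n\|u_n-TR_{r_n}u_n\|^2.\tag{5}
$$

Fix a stage $k$ and write $R=R_{\rho_k}$. For $0\le j\le\ell_k$, put

$$
w_j=\|(I-TR)u_{N_k+j}\|,\qquad h_j=\|(I-R)u_{N_k+j}\|.
$$

For $n=N_k+j$ with $j<\ell_k$, we have $\|u_{n+1}-u_n\|=\lambda_nw_j$ and

$$
(I-TR)u_{n+1}=\alpha_n(I-TR)u_n+(TRu_n-TRu_{n+1}).
$$

Convexity and Lemma 2(1) give

$$
w_{j+1}^2\le\alpha_nw_j^2+\lambda_n^{-1}\big(\lambda_n^2w_j^2-(h_{j+1}-h_j)^2\big)\le w_j^2-(h_{j+1}-h_j)^2 .
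$$

Thus Lemma 3 applies. Denote the quantities $w_0$ and $E$ of stage $k$ by $W_k$ and $E_k$. Then $\sum E_k<\infty$ by (5), and $W_{k+1}\le w_{\ell_k}+\Delta_kh_{\ell_k}$ by Lemma 2(2).

Abbreviate $\ell=\ell_k$, $\Delta=\Delta_k$ and $\rho=\rho_{k+1}$. Condition (D) is equivalent to the existence of a constant $\kappa$, independent of $k$, such that

$$
\Delta\le\kappa\min\{\ell\rho^4,\ \ell^{1/2}\rho^3,\ \ell^{1/4}\rho^2\}.\tag{6}
$$

With $t=\min\{\ell,\lceil\rho^{-2}\rceil\}$, this gives

$$
\frac{\Delta}{\sqrt{\ell t}}\le\kappa\rho^4,\qquad
\frac{\Delta^2t}{\ell}\le\kappa^2(1+d^2)\rho^4,\qquad
\frac{\Delta^2}{\sqrt\ell}\le\kappa^2\rho^4 .
$$

Put $V_k=W_k^2/\rho_k^4$. By Lemma 3, there is a constant $\kappa_1$ such that

$$
V_{k+1}\le\frac{\rho_k^4}{\rho^4}V_k+\kappa_1E_k,\qquad
V_{k+1}\le\frac{2E_k}{\ell\rho^4}+\kappa_1E_k.\tag{7}
$$

Average these inequalities with the weights $\vartheta=\min\{1,\rho^4/\rho_k^4\}$ and $1-\vartheta$. Since $1-\vartheta\le4\Delta\le4\kappa\ell\rho^4$, we obtain

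$$
V_{k+1}\le V_k+(8\kappa+\kappa_1)E_k .
$$

Hence $V_k$ converges.

Suppose that its limit is positive. The second inequality in (7) then gives $\sum\ell_k\rho_{k+1}^4<\infty$. By (6), $\sum\Delta_k<\infty$, so $\inf\rho_k>0$. These two conclusions are incompatible. Therefore $V_k\to0$.

Since $w_j\le w_0$ in each stage, $\|u_n-TR_{r_n}u_n\|=o(r_n^2)$. Consequently,

$$
\|u_n-R_{r_n}u_n\|^2\le\|u_n-x^*\|^2-\|TR_{r_n}u_n-x^*\|^2\le2\|u_n-x^*\|\,\|u_n-TR_{r_n}u_n\|=o(r_n^2).
$$

With $p_n=R_{r_n}u_n$, it follows that $Mp_n\ni(u_n-p_n)/r_n\to0$, $u_n-p_n\to0$ and $p_n-Tp_n\to0$. Lemma 2(3), Lemma 2(4) and (5) prove the claim.

*Step 2: the sequence (1).* Put $z_n=y_n-r_nAy_n+r_nAx_n+e_n$. Then $x_n-z_n\in r_nMy_n$ and

$$
\|z_n-y_n\|^2\le\big(dL\|x_n-y_n\|+\|e_n\|\big)^2\le dL\|x_n-y_n\|^2+\frac{\|e_n\|^2}{1-dL}.
$$

Lemma 1 with $u=x^*$ gives

$$
\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\lambda(1-dL)\|x_n-y_n\|^2+\frac{\|e_n\|^2}{1-dL}.
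$$

Thus $\{x_n\}$ is bounded and $\sum\|z_n-y_n\|^2<\infty$.

Start (4) at $u_{N_k}=x_{N_k}$, and let $x_k^*\in\Omega$ be its weak limit. Lemma 1 gives

$$
\|x_{n+1}-u_{n+1}\|^2\le\|x_n-u_n\|^2+\|z_n-y_n\|^2 .
$$

Every weak cluster point $\bar x$ of $\{x_n\}$ therefore satisfies $\|\bar x-x_k^*\|^2\le\sum_{n\ge N_k}\|z_n-y_n\|^2$. Hence $\bar x=\lim_kx_k^*$. The cluster point is thus unique, and it belongs to the closed set $\Omega$. $\square$

**Remark 1.** In finite dimension, $\sum r_n^2=\infty$ suffices. Indeed, (5) then gives $\liminf\|u_n-R_{r_n}u_n\|/r_n=0$. So a subsequence of $\{u_n\}$ converges in norm to a point of $\Omega$, and by (5) the whole sequence does. Step 2 is unchanged.

We now turn to counterexamples. The orbit will follow a curve on the unit sphere at a speed $f_n$. The mapping $S$ pushes it forward and $r_nB$ pushes it backward, so a decrease of $r_n$ permits an increase of the speed. Once the speed is much larger than $r_n^2$, the orbit can visit a fixed plane and leave again with almost no loss of norm. The next definition describes one such visit.

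Let $\{r_n\}$ be nonincreasing. An **episode starting at $n'$** consists of an integer $N>n'$, speeds $f_n>0$ for $n\ge n'$, and numbers $\mu_n\ge0$. The speed has a constant value $F$ for $n\ge N$. Positions are defined, up to a translation, by $s_{n+1}=s_n+\lambda_nf_n$. We require that $\mu_n=0$ unless $n\le N$ and $s_n\ge s_{n'}+5$, and that

$$
f_n-f_{n-1}\le(r_{n-1}-r_n)\mu_n\qquad(n>n').\tag{8}
$$

The episode ends at the first index $n''$ with $s_{n''}\ge s_N+8$. With $\hat\mu_n=\max\{\mu_i:|s_i-s_n|\le4\}$, its **cost** is

$$
\sum_{n=n'}^{n''-1}\big(f_n^2+r_n^2\hat\mu_n^2\big)+\sum_{n=N}^{n''-1}\Big(r_n^2+\frac{F^2}{r_n}\Big).\tag{9}
$$

Note that $n''-N\le\lceil8/(\lambda F)\rceil$.

**Proposition 1.** *Let $\{r_n\}$ be nonincreasing, and suppose that episodes of arbitrarily small cost start at every index. Then, on $H=L^2(\mathbb R)\oplus\mathbb R^2$, there are a maximally monotone $B$ and a non-expansive $S$, with $0\in Fix(S)\cap B^{-1}(0)$, for which (3) has an orbit with no weak limit.*

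**Proof.** In this proof, $c_1,c_2,\dots$ are absolute constants.

*Step 1: joining episodes.* Fix a small $\varepsilon_0\in(0,1)$. Choose episodes $j=1,2,\dots$ successively. The first starts at $0$, and each later one starts where the preceding one ends. Let episode $j$ have cost $\varepsilon_j\le4^{-j}\varepsilon_0$ and final speed $F^{(j)}$. For $j\ge2$, require also that

$$
\sqrt{\varepsilon_j}\le\min\{(F^{(j-1)})^2,\ r_{n'}/2\},
$$

where $n'$ is its starting index.

This defines $f_n$, $\mu_n$ and $s_n\to\infty$ for all $n$. All speeds of episode $j$, and its value $r_N$, are at most $\sqrt{\varepsilon_j}$. In particular, (8) also holds at the junctions. Joining the episodes does not change the numbers $\hat\mu_n$.

Let $\sigma_j=s_N+5$, where $N$ belongs to episode $j$, and put $Z_j=\{n:|s_n-\sigma_j|<2\}$. Then $\sigma_{j+1}\ge\sigma_j+8$, and $Z_j$ lies in the part $[N,n'')$ of episode $j$. Moreover,

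$$
f_m\le f_n^2,\qquad r_m\le r_n/2\qquad(n\in Z_i,\ m\in Z_j,\ i<j).\tag{10}
$$

*Step 2: a skew operator.* Let $\varphi$ be the positive multiple of $\exp(-1/(1-y^2))$ on $(-1,1)$, extended by zero, with $\|\varphi\|_{L^2}=1$. Put

$$
\gamma(s)=\varphi(\cdot-s),\qquad \theta(s)=\langle\gamma(0),\gamma(s)\rangle .
$$

The function $\theta$ is smooth and even, takes values in $[0,1]$, and vanishes for $|s|\ge2$. Since it is nonnegative with bounded second derivative, $|\theta'|\le c_1\sqrt\theta$.

For $s\le t$, define

$$
\omega_{s,t}(y)=\tfrac12\big[\varphi(y-s)\varphi'(y-t)-\varphi'(y-s)\varphi(y-t)\big].
$$

This function is nonnegative because $\varphi$ is log-concave. It vanishes unless $t-1\le y\le s+1$. Integration by parts gives

$$
\int\omega_{s,t}=\partial_s\theta(s-t)=-\partial_t\theta(s-t).\tag{11}
$$

Let $\beta$ be the convolution of $\varphi/\!\int\!\varphi$ with the function $y\mapsto\max\{\mu_i:|y-s_i|\le2\}$, where an empty maximum is zero. Then $\beta$ is smooth and nonnegative. For $|y-s_n|\le1$, it satisfies

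$$
\beta(y)\ge\mu_n,\qquad \beta(y)+|\beta'(y)|\le c_2\hat\mu_n.\tag{12}
$$

It also vanishes on each interval $(\sigma_j-2,\sigma_j+2)$.

Define $K\psi=-\beta\psi'-\frac12\beta'\psi$ for $\psi\in C_c^\infty(\mathbb R)$. This operator is skew-symmetric, and

$$
K\gamma(\sigma_j)=0,\qquad \|K\gamma(s_n)\|\le c_3\hat\mu_n,\qquad \langle K\gamma(s),\gamma(t)\rangle=\int\beta\,\omega_{s,t}\quad(s\le t).
$$

Let $U$ be the counterclockwise rotation of $\mathbb R^2$ through $\pi/2$. The operator $B_0=K\oplus U$ is skew-symmetric, hence monotone. Let $B$ be any maximally monotone extension of it. Then $0\in B(0)$.

*Step 3: the curve.* Put $\nu_j=(\cos2^{-j},-\sin2^{-j})$. For $i<j$,

$$
\langle U\nu_i,\nu_j\rangle=\sin(2^{-i}-2^{-j})\ge2^{-i-2}.
$$

Write $\theta_j(s)=\theta(s-\sigma_j)$ and define

$$
\Gamma(s)=\Big(\gamma(s)-\sum_j\theta_j(s)\gamma(\sigma_j),\ \sum_j\theta_j(s)\nu_j\Big)\in H .
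$$

The vectors $\gamma(\sigma_j)$ are orthonormal, and the functions $\theta_j$ have disjoint supports. Hence $\|\Gamma'\|,\|\Gamma''\|\le c_4$, and for $s\le t$,

$$
\begin{aligned}
\langle\Gamma(s),\Gamma(t)\rangle&=\theta(s-t)+\sum_{i\ne j}\theta_i(s)\theta_j(t)\langle\nu_i,\nu_j\rangle,\\
\langle B_0\Gamma(s),\Gamma(t)\rangle&=\int\beta\,\omega_{s,t}+\sum_{i\ne j}\theta_i(s)\theta_j(t)\langle U\nu_i,\nu_j\rangle .
\end{aligned}\tag{13}
$$

In particular, $\|\Gamma(s)\|=1$.

*Step 4: application of Lemma 5.* Take $\xi_n=\Gamma(s_n)$ and $v_n=B_0\xi_n$. Put $\tilde g_n=f_n\Gamma'(s_n)+r_nv_n$. Then $\langle\tilde g_n,\xi_n\rangle=0$. By Taylor's formula, $\|\dot\xi_n\|\le c_4f_n$ and $\|g_n-\tilde g_n\|\le c_4f_n^2$.

For $n<m$, (11) and (13) give

$$
-\langle\tilde g_n-\tilde g_m,\xi_n-\xi_m\rangle=\int\big[(r_n-r_m)\beta(y)-(f_m-f_n)\big]\omega_{s_n,s_m}(y)\,dy+X_{nm}.
$$

Here $X_{nm}=0$ unless $n\in Z_i$ and $m\in Z_j$ with $i<j$. In that case,

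$$
X_{nm}=\big[f_n\theta_i'(s_n)\theta_j(s_m)+f_m\theta_i(s_n)\theta_j'(s_m)\big]\langle\nu_i,\nu_j\rangle+(r_n-r_m)\theta_i(s_n)\theta_j(s_m)\langle U\nu_i,\nu_j\rangle .
$$

If $\omega_{s_n,s_m}(y)\ne0$, then $|y-s_l|\le1$ for every $l\in[n,m]$. Summing (8) and using (12) shows that the integrand is nonnegative. Furthermore, by (10) and minimization of a quadratic in $\sqrt{\theta_i(s_n)}$,

$$
X_{nm}\ge\theta_j(s_m)\Big[2^{-i-3}r_n\theta_i(s_n)-c_1f_n\sqrt{\theta_i(s_n)}\Big]-c_1f_n^2\ge-c_5\Big(\frac{2^if_n^2}{r_n}+f_n^2\Big).
$$

The hypotheses of Lemma 5 therefore hold with

$$
\eta_n=c_6\Big[f_n^2+r_n^2\hat\mu_n^2+\sum_j\mathbf 1_{Z_j}(n)\Big(r_n^2+\frac{2^jf_n^2}{r_n}\Big)\Big].
$$

Their sum is at most $c_6\sum_j2^j\varepsilon_j\le c_6\varepsilon_0$. For small $\varepsilon_0$, Lemma 5 provides a mapping $S$ and an orbit with $\|x_n-\xi_n\|\le1/4$ for all $n$.

Let $P$ be the projection of $H$ onto $\mathbb R^2$. At the index $N$ of each episode, $P\xi_N=0$. Episode $j$ also contains an index with $|s_n-\sigma_j|\le F^{(j)}$, and along these indices $\|P\xi_n\|\to1$. Thus

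$$
\liminf\|Px_n\|\le\tfrac14,\qquad \limsup\|Px_n\|\ge\tfrac34 .
$$

Since $P$ has finite rank, $\{x_n\}$ has no weak limit. $\square$

We can now prove the converse of Theorem 1.

**Theorem 2.** *A regular schedule that violates (D) is not admissible. If, in addition, $\sum r_n^2=\infty$, then the conclusion of Proposition 1 holds.*

**Proof.** *Case 1: $\sum r_n^2<\infty$.* Take $H=\mathbb R^2$, $S=I$ and $B=U$ in (3), so that $\Omega=\{0\}$. Then

$$
\|x_{n+1}\|^2=\frac{1+\alpha_n^2r_n^2}{1+r_n^2}\,\|x_n\|^2 .
$$

Hence no orbit with $x_0\ne0$ tends to $0$.

In the remaining cases, we fix $n'$ and construct episodes of arbitrarily small cost starting there.

*Case 2: $\sum r_n^2=\infty$ and $\liminf nr_n^4=0$.* Choose a large $N'$ with $N'r_{N'}^4$ small, and put $a_i=(2^iN')^{2/3}r_{2^iN'}$. This sequence is unbounded, since otherwise $r_n=O(n^{-2/3})$. Let $i\ge0$ be the first index with $a_{i+1}\ge\max\{a_0,1\}$, and put $N=2^iN'$ and $r=r_N$. From $a_i\le\max\{a_0,1\}\le a_{i+1}$, we get

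$$
r_{2N}\ge r/2,\qquad r\ge(2N)^{-2/3},\qquad N^{1/4}r\le\max\{(N')^{1/4}r_{N'},\,(N')^{-5/12}\}.
$$

Along a suitable sequence of choices of $N'$, it follows that

$$
\max\{r^2,1/N\}\big/\min\{r,N^{-1/2}\}\to0 .
$$

Let $F$ be the geometric mean of this maximum and this minimum. Take $f_n\equiv F$ and $\mu_n\equiv0$. Eventually $n''\le2N$, and the cost is $O(NF^2+r^2/F+F/r)$, which tends to zero.

*Case 3: $r_n\ge cn^{-1/4}$ for some $c>0$ and all $n\ge1$.* Here the switches are used to raise the speed.

*(a) A local bound on the steps.* By regularity,

$$
\log\frac{\rho_0}{\rho_{k+1}}\ge\sum_{i\le k}\Delta_i\ge\frac{\Delta_k}{\Lambda^2\ell_k}N_{k+1}.
$$

Hence $\Delta_k/\ell_k=O(\log(2+N_{k+1})/N_{k+1})$. For all large $N$, this implies

$$
r_n\le2\Lambda r_l\qquad(N/4\le n\le l\le n+N^{3/4}).\tag{14}
$$

Indeed, the first switch in $(n,l]$ divides the step by at most $\Lambda$. The other switches end stages of total length at most $N^{3/4}$, so their relative changes add up to $O(N^{-1/4}\log N)$.

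*(b) The episode.* Fix $\varepsilon\in(0,1)$ with $\varepsilon^{3/2}\le c^2$. Write $N=N_{k+1}$, $\ell=\ell_k$, $\Delta=\Delta_k$ and $\rho=\rho_{k+1}$. Let $k\to\infty$ along a sequence on which $\mathcal D(\rho,\Delta)/\ell\to\infty$. Then $\Delta>0$ and $\rho\to0$. Below, $k$ is large, and the constants in $\lesssim$ depend only on $\Lambda$ and $\lambda$. Put

$$
F=\frac{\rho^2}{\varepsilon},\qquad G=\min\Big\{F,\sqrt{\frac\varepsilon\ell}\Big\},\qquad m=\Big\lceil\frac{\varepsilon}{G^2\ell}\Big\rceil .
$$

Then $G\ge\sqrt{\varepsilon/N}$ and $\varepsilon\le G^2m\ell\le2\varepsilon$. Since $G\to0$, we have $Gm\ell\to\infty$. The choice of the indices $k$ also gives

$$
\chi:=\Delta^{-2}\min\{\ell^2F^4,\ \ell F^3,\ \ell^{1/2}F^2\}\to0.\tag{15}
$$

By regularity, any $\Lambda\ell$ consecutive integers in $[1,N]$ contain a switching time, and its relative change is at least $\Delta/\Lambda$. Let $Q=\lceil N/(6\Lambda\ell)\rceil$, $t_0=N$ and $t_Q=n'$. For $1\le j<Q$, choose a switching time

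$$
t_j\in\big(N-(2j+1)\Lambda\ell,\ N-2j\Lambda\ell\big].
$$

For these $j$, we have $t_j>N/2$ and $\ell\le t_{j-1}-t_j\le3\Lambda\ell$. Define the nonincreasing sequence

$$
F_0=F,\qquad F_j=\max\Big\{\frac{Gm}{m+j-1},\sqrt{\frac\varepsilon N}\Big\}\quad(j\ge1).
$$

Note that $F_1=G$. Set $f_n=F$ for $n\ge N$, and $f_n=F_j$ for $t_j\le n<t_{j-1}$, $1\le j\le Q$. Finally, set

$$
\mu_{t_j}=\frac{F_j-F_{j+1}}{r_{t_j-1}-r_{t_j}}\qquad(0\le j<Q),
$$

and let all other $\mu_n$ vanish. Then (8) holds. All speeds are at least $\sqrt{\varepsilon/N}$, so $s_{t_j}\ge s_{n'}+5$ for $j<Q$. This is therefore an episode.

*(c) Cost of the speeds and of the final part.* Since $N\le6\Lambda\ell Q$ and $(m+Q-1)^2\ge mQ$,

$$
\sum_{n=n'}^{N-1}f_n^2\le\varepsilon+3\Lambda\ell\sum_{j\ge1}\frac{G^2m^2}{(m+j-1)^2}+\frac{NG^2m^2}{(m+Q-1)^2}\lesssim\varepsilon+G^2m\ell\lesssim\varepsilon .
$$

Also, $n''-N\lesssim1/F\le\sqrt{N/\varepsilon}$. By (14),

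$$
\sum_{n=N}^{n''-1}\Big(F^2+r_n^2+\frac{F^2}{r_n}\Big)\lesssim F+\frac{\rho^2}{F}+\frac F\rho=\varepsilon+o(1).
$$

*(d) Cost of the switches.* It remains to show that $\sum r_n^2\hat\mu_n^2\to0$. For $0\le j<Q$, let $Y_j=\{n:|s_n-s_{t_j}|\le4\}$. If $n\in Y_j$, then $|n-t_j|\lesssim\sqrt{N/\varepsilon}$. So (14) gives

$$
r_n\mu_{t_j}\lesssim(F_j-F_{j+1})/\Delta\qquad(n\in Y_j).\tag{16}
$$

For indices $n\ge t_j-(m+j)\ell$ of the episode, we have $f_n\ge F_{2j+m}\ge Gm/(2(m+j))$. At this speed, $(m+j)\ell$ iterations cover a distance of at least $\lambda Gm\ell/2>4$. It follows that

$$
|n-t_j|\le(m+j)\ell\quad(n\in Y_j),\qquad \#Y_j\lesssim\frac{m+j}{Gm}.\tag{17}
$$

Consider first $j=0$. Its contribution vanishes if $G=F$. Otherwise $G=\sqrt{\varepsilon/\ell}<F$, and this implies $\chi\ge\varepsilon\ell^{1/2}F^2/\Delta^2$. By (16) and (17), the contribution is then

$$
\lesssim\frac{F^2}{\Delta^2G}\le\varepsilon^{-3/2}\chi .
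$$

For $j\ge1$, we have $F_j-F_{j+1}\le2Gm/(m+j)^2$. These indices therefore contribute at most a constant times

$$
\Sigma=\frac{G^2m^2}{\Delta^2}\sum_n\max\big\{(m+j)^{-4}:1\le j<Q,\ n\in Y_j\big\}.
$$

We estimate $\Sigma$ in two ways. Replacing the maximum by a sum and using the bound on $\#Y_j$ gives

$$
\Sigma\lesssim\frac{Gm}{\Delta^2}\sum_{j\ge1}(m+j)^{-3}\lesssim\frac{G}{m\Delta^2}\le\frac{\ell G^3}{\varepsilon\Delta^2}.
$$

On the other hand, $n\in Y_j$ implies $|n-N|\le4\Lambda(m+j)\ell$ by (17). Hence

$$
\Sigma\lesssim\frac{G^2m^2}{\Delta^2}\sum_{n\in\mathbb Z}\Big(m+\frac{|n-N|}{\ell}\Big)^{-4}\lesssim\frac{G^2\ell}{m\Delta^2}\le\frac{\ell^2G^4}{\varepsilon\Delta^2}.
$$

Since $G\le F$ and $\ell G^3\le\ell^{1/2}G^2$, the two estimates give $\Sigma\lesssim\chi/\varepsilon$.

By (15), the total cost is $\lesssim\varepsilon+o(1)$. As $\varepsilon$ is arbitrarily small, Proposition 1 applies. $\square$

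**Corollary 1.** *A regular schedule is admissible if and only if it satisfies (D).*

Without a restriction on how the steps change, even arbitrarily slow decay can destroy convergence.

**Theorem 3.** *Let $c_n\in(0,d]$ and $c_n\to0$. There is a nonincreasing sequence $r_n\in[c_n,d]$ for which the conclusion of Proposition 1 holds.*

**Proof.** Starting from $r_0=d$, we halve the step size in each of infinitely many rounds. Suppose that the current value is $\rho$. Choose $n^*$ beyond all indices used so far, such that $c_n\le\rho/2$ for $n\ge n^*$. Put $F_j=2^{-j}\rho^{3/2}$, and choose $Q\ge1$ with $n^*F_Q^2\le\rho$. Define

$$
t_Q=n^*,\qquad t_{j-1}=t_j+\lceil5/(\lambda F_j)\rceil\quad(j=Q,\dots,1).
$$

Keep the step constant except at the times $t_j$, $0\le j<Q$, where it decreases by $\kappa\rho2^{-j/4}$. Here $\kappa\in[1/13,1/2]$ is chosen so that the total decrease is $\rho/2$. Then hold the value $\rho/2$ for $\lceil8/(\lambda F_0)\rceil$ iterations. This completes the round, and $r_n\ge c_n$ throughout.

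For $n'\le n^*$, the round carries an episode starting at $n'$, with $N=t_0$. Its speed is $F_Q$ before $t_{Q-1}$ and rises from $F_{j+1}$ to $F_j$ at $t_j$. Its nonzero coefficients are $\mu_{t_j}=2^{j/4}F_{j+1}/(\kappa\rho)$, $0\le j<Q$. For small $\rho$, only $O(1/F_j)$ indices satisfy $|s_n-s_{t_j}|\le4$, and $r_n\le\rho$ at all of them. The cost is therefore

$$
O\Big(n^*F_Q^2+\sum_{j\ge0}(1+2^{j/2})F_j+\frac{\rho^2}{F_0}+\frac{F_0}{\rho}\Big)=O(\sqrt\rho).
$$

Since $\rho\to0$ and $n^*\to\infty$ over the rounds, Proposition 1 applies. $\square$

## 3. Applications

We first consider rules that prescribe how long one must wait before changing the step size. A **dwell-time rule** is a function $D:(0,d]\times(0,1/2]\to\{1,2,\dots\}$ that is nonincreasing in its first variable. A schedule **obeys** $D$ if $0<\Delta_k\le1/2$ and $\ell_k\ge D(\rho_{k+1},\Delta_k)$ for all $k$. The schedule need not be monotone or regular.

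**Theorem 4.** *All schedules obeying a dwell-time rule $D$ are admissible if and only if there is $c>0$ such that*

$$
D(\rho,\Delta)\ge c\Big(\frac{\Delta}{\rho^4}+\frac{\Delta^2}{\rho^6}+\frac{\Delta^4}{\rho^8}\Big)\qquad(0<\rho\le d,\ 0<\Delta\le\tfrac12).
$$

**Proof.** Sufficiency follows from Theorem 1.

If no such $c$ exists, choose $(\varrho_j,\delta_j)$ such that the integers $m_j=D(\varrho_j,\delta_j)$ satisfy $m_j/\mathcal D(\varrho_j,\delta_j)\to0$. Since $m_j\ge1$, we have $\varrho_j\to0$. Passing to a subsequence, we may assume that $\varrho_1\le d/2$, that $\varrho_{j+1}\le\varrho_j/2$, and that $m_i\le m_j$ and $\delta_j\le2\delta_i$ for $i\le j$.

Start with $\rho_0=d$. In phase $j$, repeatedly hold the step for $m_j$ iterations and multiply it by $1-\delta_j$, as long as the new value is at least $\varrho_j$. Each phase is finite and non-empty, and its last new value lies in $[\varrho_j,2\varrho_j)$. The resulting schedule obeys $D$ and is regular with $\Lambda=2$. At the last switch of phase $j$,

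$$
\mathcal D(\rho_{k+1},\Delta_k)/\ell_k\ge2^{-8}\mathcal D(\varrho_j,\delta_j)/m_j\to\infty .
$$

By Theorem 2, this schedule is not admissible. $\square$

Next, we consider polynomial steps that are updated only from time to time.

**Theorem 5.** *Let $p>0$ and $0\le q\le1$. Define*

$$
N_0=0,\qquad N_{k+1}=N_k+\lceil(N_k+1)^q\rceil,\qquad \rho_k=d\,(N_k+1)^{-p}.
$$

*This schedule is admissible if and only if*

$$
p\le
\begin{cases}
1/4,&0\le q\le1/2,\\
(2-q)/6,&1/2\le q\le4/5,\\
(4-3q)/8,&4/5\le q\le1.
\end{cases}
$$

**Proof.** Put $n=N_k+1$. Since $\ell_k\le n$, we have $\rho_{k+1}\ge2^{-p}\rho_k$. Up to factors independent of $k$,

$$
\ell_k\asymp n^q,\qquad \Delta_k=1-(1+\ell_k/n)^{-p}\asymp n^{q-1},\qquad \rho_{k+1}\asymp n^{-p}.
$$

The schedule is thus regular, and

$$
\mathcal D(\rho_{k+1},\Delta_k)/\ell_k\asymp n^{4p-1}+n^{6p+q-2}+n^{8p+3q-4}.
$$

This is bounded exactly when $p\le\min\{1/4,(2-q)/6,(4-3q)/8\}$. Corollary 1 completes the proof. $\square$

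Each of the three terms of $\mathcal D$ decides the answer on an interval of values of $q$. For fixed $p$, all these schedules agree with $d(n+1)^{-p}$ up to a factor $2^p$, so the order of magnitude of the steps does not determine admissibility. Enlarging the steps can even destroy it. For example, the schedule with $(p,q)=(1/4,0)$ is admissible, whereas the pointwise larger one with $(p,q)=(1/7,1)$ is not.

Finally, we treat geometric step decay.

**Theorem 6.** *Let $0<\tau<1$, let $\rho_k=d\tau^k$, and let the stage lengths $\ell_k$ be nondecreasing. The schedule is admissible if and only if $\inf_k\ell_k\rho_k^8>0$.*

**Proof.** Here $\Delta_k=1-\tau$, so the schedule is regular and $\mathcal D(\rho_{k+1},\Delta_k)\asymp\rho_k^{-8}$. Apply Corollary 1. $\square$

In particular, suppose that the step is halved at each switch and the stage lengths grow geometrically. Then convergence on all problems in Hilbert spaces holds exactly when the growth factor is at least $256$. In finite dimension, Remark 1 shows that a factor of $4$ suffices.
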